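# Two-Sample Tests for Inhomogeneous Random Graphs in $L_r$ Norm: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee, Saha, Dan and Bhattacharya showed that, for every integer $r\ge2$, the sample complexity of testing whether two inhomogeneous Erdős–Rényi models on $n$ vertices are equal or $\varepsilon$-separated in the $L_r$ norm is $n^{2/r}/\varepsilon^2$. We give a short, self-contained proof of this theorem, for their test and threshold, with explicit finite-sample bounds. For the lower bound we fix a test and perturb one edge at a time, each time choosing the perturbation that raises the rejection probability least. The analysis needs only the variance of an average of independent variables. For the upper bound, one triangle inequality controls the variance of the statistic. The same two estimates recover the known rates for all real $r\ge1$, and the lower bound also closes the logarithmic gap in the original result for the $L_\infty$ norm.

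## 1 INTRODUCTION

Network data often come as two groups of graphs on a common set of vertices, such as the brain networks of patients and of controls. A basic question is how many graphs are needed to tell whether the two groups follow the same law. We consider this question when the edges are independent but their probabilities are otherwise arbitrary.

Let $\mathcal P_n$ be the set of symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal. We index the entries above the diagonal by the $N=\binom n2$ possible edges $e$, and write $a_e(G)\in\{0,1\}$ for the indicator that $e$ is present in a graph $G$.

**Definition 1.1.** For $P=(p_e)\in\mathcal P_n$, a random graph $G$ has the *inhomogeneous Erdős–Rényi* law $\mathrm{IER}(P)$ if the variables $a_e(G)\sim\mathrm{Ber}(p_e)$ are independent.

From independent graphs $G_1,\dots,G_m\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$, we wish to test

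$$H_0:P=Q\qquad\text{versus}\qquad H_1:\|P-Q\|_r\ge\varepsilon. \tag{1}$$

The norms are entrywise, so $\|P-Q\|_r^r=2\sum_e|p_e-q_e|^r$ and $\|P-Q\|_\infty=\max_e|p_e-q_e|$.

Ghoshdastidar et al. [7] found the minimax rate for $r=2$. The main theorem of Chatterjee et al. [3, Theorem 2.1] gives the optimal sample complexity, and a test attaining it, for every integer $r\ge2$. Their paper also settles $1\le r<2$, and Dan [5] recently settled non-integer $r>2$. Our purpose is to simplify the proof of the main theorem of [3].

### 1.1 Summary of Results

A test $\phi$ is a $\{0,1\}$-valued function of the $2m$ graphs, where $1$ means rejection. Write $\mathbb P_{P,Q}$ for the law of the data. The risk of $\phi$ at a null matrix $P_0\in\mathcal P_n$ is

$$\mathcal R(P_0,\phi)=\mathbb P_{P_0,P_0}(\phi=1)+\sup_{\|P-Q\|_r\ge\varepsilon}\mathbb P_{P,Q}(\phi=0).$$

**Definition 1.2.** A sequence of tests is *asymptotically powerful* if its risk tends to $0$ along every sequence of null matrices. It is *asymptotically powerless* if its risk is at least $1-o(1)$ along some sequence of null matrices.

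In [3] the second condition is written as convergence to $1$. Since a poor test can have risk above $1$, we read it in the usual way, as a lower bound. The test that never rejects has risk exactly $1$.

We prove the following results.

- For integer $r\ge2$, we prove both halves of [3, Theorem 2.1], with explicit bounds on the risk (Theorem 2.1). The proof uses only the inequalities of Minkowski, Chebyshev and Cauchy–Schwarz.
- We deduce the rates of [3, 5] for all real $r\ge1$ (Corollary 2.2). One proposition gives both the sparse and the dense lower bound.
- For the $L_\infty$ norm, the same proposition improves the lower bound $1/\varepsilon^2$ of [3, Theorem 2.4] to the optimal order $\log n/\varepsilon^2$ (Theorem 2.3).

The limit theorems in [3, Section 3] are separate results, which we do not revisit.

### 1.2 Related Work on Proofs of Optimality

The proof outlined in [3, Section 2] combines a variance calculation with a second-moment bound for a likelihood ratio, in the tradition of Ingster and Suslina [10]. The simplest complete version we know is that of Dan [5, Section 3 and Appendix A]. Our proof differs from it in both halves.

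*Lower bound.* The proof in [5] perturbs a uniformly random set of about $n/2$ edges. It writes the second moment of the mixture likelihood ratio in terms of the overlap of two independent such sets, identifies this overlap as hypergeometric, and bounds its generating function by expanding in factorial moments. A second prior and a second calculation handle $r<2$. Closely related Gaussian calculations are those of Baraud [1], with a uniformly random support and random signs, and Chhor et al. [4], with independently perturbed coordinates. Our proof puts no prior on sets of edges, so there is no overlap to analyze and no need to check that a random support is large enough. Its only moment calculation concerns a single edge.

*Upper bound.* The proof in [5] expands the variance binomially into $r$ power sums. It compares each with the $L_r$ norm, by monotonicity of norms or by Hölder's inequality according to the exponent, and then recombines the resulting powers of $N$. We replace these steps by one application of Minkowski's inequality.

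Several ingredients are borrowed. The statistic, its threshold and the mean–variance approach come from [3], and the single-edge moments (3) below appear in [5]. The choice to perturb order $n$ edges, or all edges, around probability $1/2$ is also from [3]. The variance calculation for one hidden coordinate, and the resulting logarithmic rate in the supremum norm, are classical in signal detection (see [10]). Passing between two distributions in small steps is the hybrid argument of cryptography [8]. Using an average to find a coordinate that a procedure barely notices is familiar from query lower bounds such as [2]. Our contribution is to observe that iterating the one-coordinate bound already gives the optimal rates for (1).

### 1.3 Asymptotic Notation

Limits are taken as $n\to\infty$ with $r$ fixed, while $m\ge1$ and $\varepsilon>0$ may depend on $n$. For positive sequences, $a_n\ll b_n$ and $b_n\gg a_n$ both mean $a_n/b_n\to0$.

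### 1.4 Organization

Section 2 defines the test and states the results. Section 3 contains the whole proof of the main theorem. Section 4 treats the remaining norms.

## 2 OPTIMAL SAMPLE COMPLEXITIES

Let $r\ge2$ be an integer. To define the test, assume as in [3] that $m=Kr$ for an integer $K\ge1$. Form the block means

$$Y_{e,\ell}=\frac1K\sum_{s=K(\ell-1)+1}^{K\ell}\bigl(a_e(G_s)-a_e(H_s)\bigr),\qquad 1\le\ell\le r,$$

and set

$$U=\sum_eW_e,\qquad W_e=\begin{cases}Y_{e,1}\cdots Y_{e,r-1}\,Y_{e,r}&\text{if $r$ is even},\\ Y_{e,1}\cdots Y_{e,r-1}\,|Y_{e,r}|&\text{if $r$ is odd}.\end{cases}$$

The statistic of [3] is $T_{m,n,r}=K^rU$, and the test proposed there is

$$\phi_{m,n,r}=\mathbf 1\Bigl\{T_{m,n,r}\ge\tfrac14\bigl(\tfrac{m\varepsilon}{r}\bigr)^r\Bigr\}=\mathbf 1\{U\ge\varepsilon^r/4\}. \tag{2}$$

Let $J\in\mathcal P_n$ be the matrix with all off-diagonal entries equal to $1/2$.

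**Theorem 2.1.** *Let $r\ge2$ be an integer, and put $\tau=m\varepsilon^2/n^{2/r}$.*

*(a) For every $P_0\in\mathcal P_n$,*
$$\mathcal R(P_0,\phi_{m,n,r})\le8\bigl[(1+r/\tau)^r-1\bigr].$$
*Hence the test (2) is asymptotically powerful if $m\gg n^{2/r}/\varepsilon^2$.*

*(b) If $n\ge3$ and $\tau\le1$, then every test $\phi$ satisfies*
$$\mathcal R(J,\phi)\ge1-3\sinh\tau.$$
*Hence every sequence of tests is asymptotically powerless if $m\ll n^{2/r}/\varepsilon^2$. This part holds for all real $r\ge2$ and all $m\ge1$.*

The proof is in Section 3. The idea behind (b) is that a test cannot be sensitive to all of $N$ independent edges at once. Some edge can be perturbed by $\delta\ll m^{-1/2}$ while raising the rejection probability by only $o(1/\sqrt N)=o(1/n)$. We can afford to do this $n$ times, and the separation is then at least $n^{1/r}\delta$.

The same estimates give the rates for the other finite norms. These are due to [3] for $r<2$ and, for the upper bound at non-integer $r>2$, to [5].

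**Corollary 2.2.** *Let $r\ge1$ be real, and put $\lambda(r)=\max\{4/r-1,\,2/r\}$.*

*(a) An asymptotically powerful test exists if $m\ge\max\{2,\lceil r\rceil\}$ and $m\gg n^{\lambda(r)}/\varepsilon^2$.*

*(b) Every sequence of tests is asymptotically powerless if $m\ll n^{\lambda(r)}/\varepsilon^2$.*

For the supremum norm, the lower bound needs just one perturbation. Part (a) below is the upper bound of [3, Theorem 2.4] with an explicit constant.

**Theorem 2.3.** *Let $r=\infty$ and $0<\varepsilon\le1$.*

*(a) An asymptotically powerful test exists if $m\ge9\log n/\varepsilon^2$.*

*(b) Every sequence of tests is asymptotically powerless if $m\le\log n/(2\varepsilon^2)$.*

## 3 PROOF OF THEOREM 2.1

### 3.1 Upper Bound

Put $h_e=p_e-q_e$. The variables $Y_{e,\ell}$ are independent, with mean $h_e$ and variance at most $v=1/(2K)$. So $\mathbb EW_e$ equals $h_e^r$ for even $r$, and $h_e^{r-1}\mathbb E|Y_{e,r}|$ for odd $r$. In both cases $\mathbb EW_e=0$ when $h_e=0$, and

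$$\mathbb EW_e\ge|h_e|^r,\qquad \mathbb EW_e^2\le(h_e^2+v)^r. \tag{3}$$

Let $\mu=\sum_e|h_e|^r$, $b=N^{1/r}v$ and $x=(\sum_eh_e^{2r})^{1/r}$. Then $x\le\mu^{2/r}$ and $b\le r\varepsilon^2/(2\tau)$. By independence, (3), and the triangle inequality in $\ell_r$ for the vectors $(h_e^2)_e$ and $(v,\dots,v)$,

$$\operatorname{Var}U\le\sum_e(h_e^2+v)^r-x^r\le(x+b)^r-x^r\le(\mu^{2/r}+b)^r-\mu^2. \tag{4}$$

The last step holds because $(x+b)^r-x^r$ is increasing in $x\ge0$.

Under $H_0$ we have $\mathbb EU=\mu=0$, so Chebyshev's inequality and (4) give

$$\mathbb P(U\ge\varepsilon^r/4)\le16\,b^r/\varepsilon^{2r}\le4(r/\tau)^r.$$

Under $H_1$ we have $\mathbb EU\ge\mu\ge\varepsilon^r/2$. The threshold therefore lies at least $\mu/2$ below the mean, and $\mu^{2/r}\ge\varepsilon^2/2$. Hence

$$\mathbb P(U<\varepsilon^r/4)\le\frac{4\operatorname{Var}U}{\mu^2}\le4\bigl[(1+b/\mu^{2/r})^r-1\bigr]\le4\bigl[(1+r/\tau)^r-1\bigr].$$

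Adding the two bounds and using $t^r\le(1+t)^r-1$ for $t\ge0$ proves (a). $\square$

### 3.2 Lower Bound

**Proposition 3.1.** *Let $1\le k\le N$ be an integer and let $0<\delta\le1$. For every test $\phi$ there are $P,Q\in\mathcal P_n$, with $|p_e-q_e|=\delta$ on $k$ edges and $p_e=q_e$ on the others, such that*

$$\mathbb P_{P,Q}(\phi=1)\le\mathbb P_{J,J}(\phi=1)+\frac{3k}{n}\sinh(m\delta^2).$$

*Proof.* Call an edge $e$ *free* if $p_e=q_e=1/2$. A *move* selects a free edge $e$ and a sign $\sigma\in\{\pm1\}$, and resets

$$p_e=\frac{1+\sigma\delta}2,\qquad q_e=\frac{1-\sigma\delta}2.$$

Start from $(J,J)$ and make $k$ moves, each time choosing one that minimizes the resulting rejection probability.

Consider a stage with $j$ free edges, and take expectations under the current pair of matrices. For a free edge $e$, the $2m$ variables $2a_e(G_s)-1$ and $1-2a_e(H_s)$ are independent uniform signs. Call them $\xi_{e,1},\dots,\xi_{e,2m}$. The move $(e,\sigma)$ multiplies the probability of each outcome by

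$$L_{e,\sigma}=\prod_{t=1}^{2m}(1+\sigma\delta\,\xi_{e,t}).$$

These factors satisfy

$$\mathbb EL_{e,\sigma}=1,\qquad \mathbb E[L_{e,\sigma}L_{e,\sigma'}]=(1+\sigma\sigma'\delta^2)^{2m}\le\exp(2m\sigma\sigma'\delta^2).$$

So the $j$ independent variables $\frac12(L_{e,+1}+L_{e,-1})$ have mean $1$ and variance at most $\cosh(2m\delta^2)-1=w^2$, where $w=\sqrt2\sinh(m\delta^2)$. Their average $\bar L$ has mean $1$ and variance at most $w^2/j$.

By Cauchy–Schwarz, the change in the rejection probability, averaged over the $2j$ available moves, is

$$\mathbb E[\phi\,(\bar L-1)]=\mathbb E\bigl[(\phi-\tfrac12)(\bar L-1)\bigr]\le\frac{w}{2\sqrt j}\le w\bigl(\sqrt j-\sqrt{j-1}\bigr).$$

The change under the chosen move is at most this average. Summing over $j=N,N-1,\dots,N-k+1$, the total increase is at most

$$w\bigl(\sqrt N-\sqrt{N-k}\bigr)\le\frac{wk}{\sqrt N}=\frac{2k\sinh(m\delta^2)}{\sqrt{n(n-1)}}\le\frac{3k}{n}\sinh(m\delta^2).\qquad\square$$

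To prove Theorem 2.1(b), take $k=n$ and $\delta=\varepsilon/n^{1/r}$. These choices are allowed, since $n\le N$ for $n\ge3$ and $\delta^2\le m\delta^2=\tau\le1$. The resulting pair has $\|P-Q\|_r=(2n)^{1/r}\delta\ge\varepsilon$. Therefore

$$\mathcal R(J,\phi)\ge\mathbb P_{J,J}(\phi=1)+1-\mathbb P_{P,Q}(\phi=1)\ge1-3\sinh\tau.$$

This completes the proof of Theorem 2.1. $\square$

**Remark 3.1.** The argument also applies when $Q=J$ is known. For $\delta\le1/2$, let a move set $p_e=1/2+\sigma\delta$ and leave $q_e$ unchanged. Then $L_{e,\sigma}=\prod_{s=1}^m\bigl(1+2\sigma\delta(2a_e(G_s)-1)\bigr)$, and the same proof gives Proposition 3.1 with $Q=J$ and with $\sinh(2m\delta^2)$ in place of $\sinh(m\delta^2)$.

## 4 PROOFS FOR THE REMAINING NORMS

### 4.1 Proof of Corollary 2.2

(a) For an integer $s$ with $2\le s\le m$, let $\psi_{s,\eta}$ be the test (2) of order $s$ and separation $\eta$, applied to the first $s\lfloor m/s\rfloor\ge m/2$ graphs of each sample. By Theorem 2.1(a), it is asymptotically powerful against $\|P-Q\|_s\ge\eta$ whenever $(\sqrt m\,\eta)^s\gg n$.

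Suppose $r<2$. By Hölder's inequality, $H_1$ implies $\|P-Q\|_2\ge\eta$, where $\eta=\varepsilon n^{1-2/r}$. The hypothesis on $m$ says that $m\eta^2\gg n$, so $\psi_{2,\eta}$ is asymptotically powerful.

Suppose $r\ge2$. Following Dan [5], we combine the tests of orders $2$ and $d=\lceil r\rceil$. For $s\in\{2,d\}$, define $\eta_s$ by

$$(\sqrt m\,\eta_s)^s=\tfrac12(\sqrt m\,\varepsilon)^r.$$

By the hypothesis on $m$, the right side is $\gg n$. Summing $t^r\le t^2+t^d$ over the values $t=\sqrt m\,|p_{ij}-q_{ij}|$ shows that $H_1$ implies $\|P-Q\|_2\ge\eta_2$ or $\|P-Q\|_d\ge\eta_d$. The risk of $\max\{\psi_{2,\eta_2},\psi_{d,\eta_d}\}$ is thus at most the sum of the risks of the two tests in their own problems, and this sum tends to $0$.

(b) The case $r\ge2$ is Theorem 2.1(b). For $r<2$, put $\rho=m\varepsilon^2/n^{4/r-1}$, so that $\rho\to0$. Take $k=N$ and $\delta=\varepsilon/(2N)^{1/r}$. Since $2N\ge n^2/2$, we have $m\delta^2\le4\rho/n$, and in particular $\delta\le1$ for large $n$. Proposition 3.1 gives a pair with $\|P-Q\|_r=\varepsilon$, and hence

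$$\mathcal R(J,\phi)\ge1-\tfrac{3n}{2}\sinh(4\rho/n)\longrightarrow1.\qquad\square$$

### 4.2 Proof of Theorem 2.3

(a) Let $S_e=\sum_{s=1}^m(a_e(G_s)-a_e(H_s))$. We use the statistic $\max_e|S_e|$ of [3], and reject when it is at least $m\varepsilon/2$.

Hoeffding's inequality [9] states that a sum of $M$ independent variables, each confined to an interval of length $1$, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/M)$. Taking $M=2m$ gives

$$\mathbb P\bigl(|S_e-\mathbb ES_e|\ge m\varepsilon/2\bigr)\le2\exp(-m\varepsilon^2/4)\le2n^{-9/4}.$$

Under $H_0$, apply this to all $N$ edges. Under $H_1$, apply it to one edge with $|\mathbb ES_e|\ge m\varepsilon$. The risk is at most $2(N+1)n^{-9/4}$, which tends to $0$.

(b) Proposition 3.1 with $k=1$ and $\delta=\varepsilon$ gives

$$\mathcal R(J,\phi)\ge1-\frac3n\sinh(m\varepsilon^2)\ge1-\frac{3}{2\sqrt n}.\qquad\square$$

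## References

[1] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, *Bernoulli*, Vol. 8 (5), 577–606, 2002.

[2] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, *SIAM Journal on Computing*, Vol. 26 (5), 1510–1523, 1997.

[3] S. Chatterjee, D. Saha, S. Dan, and B. B. Bhattacharya, Two-sample tests for inhomogeneous random graphs in $L_r$ norm: Optimality and asymptotics, *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*, PMLR Vol. 206, 6903–6911, 2023.

[4] J. Chhor, R. Mukherjee, and S. Sen, Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates, `arXiv:2211.08580`, 2022.

[5] S. Dan, Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms, `arXiv:2609.33968`, 2026.

[6] S. Dan and B. B. Bhattacharya, Goodness-of-fit tests for inhomogeneous random graphs, *Proceedings of the 37th International Conference on Machine Learning*, PMLR Vol. 119, 2335–2344, 2020. (Earlier work on the known-$Q$ setting of Remark 3.1.)

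[7] D. Ghoshdastidar, M. Gutzeit, A. Carpentier, and U. von Luxburg, Two-sample hypothesis testing for inhomogeneous random graphs, *Annals of Statistics*, Vol. 48 (4), 2208–2229, 2020.

[8] S. Goldwasser and S. Micali, Probabilistic encryption, *Journal of Computer and System Sciences*, Vol. 28 (2), 270–299, 1984.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, Vol. 58 (301), 13–30, 1963.

[10] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Lecture Notes in Statistics, Vol. 169, Springer, 2003.
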